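# Solving the KKT system for S-curve return functions: one budget versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to find a locally optimal allocation of limited funds among $N$ instruments with S-shaped (convex, then concave) returns. Suppose first that there is one integer budget $A$ and that the inflection points are known. We give an algorithm that turns any feasible integer allocation into a local maximum of the piecewise-linear interpolant, with no loss of return, using $O(N^2\log^2A)$ evaluations and arithmetic operations. For normalized returns with Lipschitz derivatives, it finds an $\varepsilon$-approximate Karush–Kuhn–Tucker (KKT) point with $O(N^2\log^2(1/\varepsilon))$ evaluations.

With two budgets, every randomized algorithm that accesses the returns only through values and derivatives needs $(1/\varepsilon)^{\Omega(1)}$ evaluations in the worst case to find such a point. This holds for five instruments, each convex or concave, with constraint coefficients that depend on $\varepsilon$. If the output must also be as good as a given allocation, it holds for four instruments and one fixed pair of constraints.

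*Keywords:* Non-linear programming; Resource allocation; Local optimization; Query complexity

## 1. Introduction and motivation

A basic rule of budgeting is to equalize marginal returns across all funded activities. When returns are concave, this rule identifies an optimal allocation, and a search over the price of the budget finds one. Responses to advertising or sales effort, however, are often S-shaped. A given price is then consistent with several investment levels in each instrument, and there are exponentially many ways to combine them.

Ağralı and Geunes [1] proved that the knapsack problem with S-curve returns is NP-hard, and gave a fully polynomial time approximation scheme (FPTAS) for its integer version. They solved the KKT system for identical curves under a uniqueness assumption. For general curves they observed that enumerating the KKT points is impractical, and they proposed further study of this system.

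We ask whether a single solution of the system can be found efficiently. A planner usually has a good allocation already, from a heuristic or an FPTAS, and wants to balance its marginal returns without giving up any return. Gradient ascent does this with effort polynomial in $1/\varepsilon$, where $\varepsilon$ is the tolerance. An efficient method should instead be polynomial in $\log(1/\varepsilon)$, as price search is for concave returns.

The answer depends on the number of budgets. With one budget, such a method exists for arbitrary S-curves with known inflection points. With two budgets, such as money and sales-force time, no method that only evaluates the returns and their derivatives can achieve it. The negative result needs no complexity-theoretic assumption.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm for one budget, Section 5 proves the lower bound for two, and Section 6 concludes.

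## 2. Literature review

Work on S-curves since [1] has mainly concerned the optimal value. Srivastava and Bullo [15] gave approximation algorithms for sigmoid utilities. Udell and Boyd [16] bounded the duality gap of separable problems with few constraints. Fravel et al. [6] solved the case of identical antisymmetric curves. D'Ambrosio and Martello [4] combined a heuristic with local search for general separable knapsack problems and evaluated it experimentally.

The closest algorithms to ours are those of Moré and Vavasis [12] and Vavasis [17]. In maximization terms, the first finds a local maximum under one knapsack constraint when every return is strictly convex. The second does so in $O(N\log^2N)$ steps when the returns are quadratics of either curvature. Both compute exact local optima of the continuous problem. Neither allows a return to change curvature, and neither is required to match a given solution.

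For general functions of two variables on a box, Vavasis [18] proved that deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ queries to find an approximate KKT point. Bubeck and Mikulincer [3] nearly matched this bound, and Hollender and Zampetakis [8] matched it. When the function is given by a circuit, the problem is complete for the class CLS [5]. A recent preprint [19] proves CLS-completeness for box-constrained quadratic programs with two negative eigenvalues. These hard objectives are not separable. Under separability, a query to one return gives information about every allocation that shares that coordinate, so a solution is more difficult to hide.

Relative to this work, we contribute a value-preserving algorithm for arbitrary S-curves under one budget, and a lower bound showing that one budget is the exact limit in the evaluation model.

We use several known ideas. The algorithm follows the minorize–maximize principle [10] and, like [17], reduces a subproblem to one variable. Its iteration bound was suggested by return-point memory in hysteresis [14]. The lower bound hides a long ascending path, as in [2,9,18]. It also uses the fact that differences of ridge functions in nearby directions approximate products (see [13]).

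## 3. Problem description, formulation, and optimality conditions

There are $N\ge2$ instruments. The return $\mu_i$ of instrument $i$ is continuous and non-decreasing, convex on $[0,\beta_i]$, and concave beyond $\beta_i$. Concave returns and returns that are convex over the affordable range are special cases. One unit of investment in instrument $i$ consumes a vector $w_i\ge0$ of the available budgets $b$.

**[KPS]**

$$
\text{Maximize}\ \sum_{i=1}^N\mu_i(a_i)\qquad
\text{subject to}\quad \sum_{i=1}^N a_iw_i\le b,\quad a\ge0 .
$$

With one budget we scale so that every $w_i=1$, which gives the model of [1].

An algorithm is given $w_i$, $b$ and $\beta_i$, and learns about the returns through *queries*. A query names an instrument $i$ and a level $a$. It returns $\mu_i(a)$ and, for differentiable returns, $\mu_i'(a)$. Our algorithm uses only values. Arithmetic operations and comparisons have unit cost.

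An instance is *normalized* if:

- all budgets are at most 1, and every $w_i$ has an entry of at least 1;
- on $[0,1]$, each $\mu_i'$ exists, takes values in $[0,1]$, and is 1-Lipschitz.

A feasible allocation $a$ is an *$\varepsilon$-KKT point* if there is a price vector $\lambda\ge0$, zero on every budget that is not exhausted, such that

$$
\mu_i'(a_i)\le\lambda\cdot w_i+\varepsilon\ \text{ for all } i,\qquad
\mu_i'(a_i)\ge\lambda\cdot w_i-\varepsilon\ \text{ if } a_i>0. \tag{1}
$$

A global maximum satisfies (1) with $\varepsilon=0$. Hence there is always a KKT point at least as good as any given feasible allocation.

## 4. A polynomial-time algorithm for one budget

Let the budget be an integer $A\ge2$, and consider integer allocations. Define the *marginals*

$$
m_i(k)=\mu_i(k)-\mu_i(k-1),\qquad 1\le k\le A,
$$

with $m_i(0)=+\infty$ and $m_i(A+1)=-\infty$.

**Theorem 1.** *Consider [KPS] with one integer budget $A$ and known inflection points. Given any feasible integer allocation, we can compute an integer allocation $a$ with at least the same return such that $\sum_ia_i=A$ and*

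$$
m_i(a_i+1)\le m_j(a_j)\qquad\text{for all } i\ne j. \tag{2}
$$

*This takes $O(N^2\log^2A)$ queries and operations.*

Condition (2) says that no transfer of one unit is profitable. It also makes $a$ a local maximum, over real allocations, when the returns are interpolated linearly between integers. Indeed, a small feasible change removes at least as much as it adds. The removed amounts have non-negative slopes that are at least the slopes of the added amounts.

### 4.1. Preprocessing and concave minorants

Each sequence $m_i(1),\dots,m_i(A)$ is unimodal. It is non-decreasing to the left of $\beta_i$ and non-increasing to the right. The marginal of the unit interval containing $\beta_i$ is at least the smaller of its two neighbors. A peak position $k_i$ can therefore be found with $O(1)$ queries.

First assign any unused budget to an arbitrary instrument. Then remove ties by adding

$$
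\iota\,\bigl(i-N\,|4(k-k_i)-1|\bigr)
$$

to $m_i(k)$, where $\iota>0$ is a formal infinitesimal. All finite marginals are now distinct, and each sequence is strictly unimodal with peak $k_i$. Partial sums of the perturbation have closed forms, so perturbed returns can be stored as pairs and compared lexicographically. Both conclusions of Theorem 1 are weak inequalities, and so they pass back to the original instance.

Write $e_i=m_i(1)$ and $h_i=m_i(k_i)$ for the first and the highest marginal. Call instrument $i$ *off* if $a_i=0$ and *on* if $a_i\ge k_i$.

Suppose that two instruments are neither off nor on. Their joint return is convex in the amount transferred between them, as long as each stays in its interval $[0,k_i]$. One of the two extreme transfers therefore loses nothing. This is the exchange argument of [1, Theorem 3]. After fewer than $N$ exchanges, all instruments except possibly one are off or on. That instrument, or an arbitrary one if there is no exception, is the first *pivot*.

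For each non-pivot $i$, define a function $\nu_i$ on $\{0,\dots,A\}$ by $\nu_i(a_i)=\mu_i(a_i)$ and the marginals

$$
n_i(k)=\begin{cases}\min\{m_i(k),e_i\}&\text{if } i \text{ is off},\\ m_i(\max\{k,k_i\})&\text{if } i\text{ is on}.\end{cases}
$$

We use the same conventions at $0$ and $A+1$. The function $\nu_i$ is concave, and $\nu_i\le\mu_i$. It begins with a *linear piece* $[0,\ell_i]$, after which $n_i(k)=m_i(k)$:

- If $i$ is off, the piece has slope $e_i$, and $\ell_i$ is the last $k$ with $m_i(k)\ge e_i$. Bisection finds this index.
- If $i$ is on, the piece has slope $h_i$, and $\ell_i=k_i$.

In both cases,

$$
m_i(x+1)\le n_i(x+1)\quad\text{and}\quad m_i(x)\ge n_i(x)\qquad\text{if } x=0\text{ or }x\ge\ell_i. \tag{3}
$$

### 4.2. The algorithm

Let $j$ be the pivot. List the numbers $n_i(k)$, for $i\ne j$ and $1\le k\le A$, as $v_1\ge v_2\ge\cdots$. Put $v_0=+\infty$, and put $-\infty$ after the last entry. Equal entries belong to a single linear piece and are listed in order of $k$.

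Let $x_i(r)$ be the number of entries of instrument $i$ among the first $r$. By concavity, $x(r)$ is an optimal allocation of $r$ units under the returns $\nu_i$. Define

$$
\Phi(s)=\mu_j(s)+\sum_{i\ne j}\nu_i\bigl(x_i(A-s)\bigr),\qquad 0\le s\le A,
$$

and put $\Phi(-1)=\Phi(A+1)=-\infty$.

> **Algorithm 1: Improve an allocation to a local maximum**
>
> Preprocess as in Section 4.1, and repeat the following steps.
>
> 1. Form the functions $\nu_i$ and $\Phi$ for the current allocation $a$ and pivot $j$.
> 2. Find $s$ with $\Phi(s)\ge\max\{\Phi(s-1),\Phi(s+1),\Phi(a_j)\}$.
> 3. Set $a_j\leftarrow s$, and set $a_i\leftarrow x_i(A-s)$ for $i\ne j$.
> 4. If some $i\ne j$ has $0<a_i<\ell_i$, make it the pivot. Otherwise stop.

**Cost of an iteration.** The list $v$ is never written out. For $r\le A$, the $r$th largest entry of $N$ sorted lists can be selected in $O(N\log A)$ time [7]. Bisection in each list then gives $x(r)$, so one value of $\Phi$ costs $O(N\log A)$.

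Step 2 is a bracketing search in the style of [11]. Maintain integers $l<s<l'$ with $\Phi(s)\ge\max\{\Phi(l),\Phi(l')\}$, starting from $(-1,a_j,A+1)$. While $l'-l>2$, evaluate the rounded midpoint of the longer side. If its value exceeds $\Phi(s)$, it becomes the center and the old center becomes an endpoint. Otherwise it becomes an endpoint. Every two evaluations shorten the bracket by a constant factor, so an iteration costs $O(N\log^2A)$.

**Proposition 1.** *No iteration decreases the return, and (2) holds when the algorithm stops. If an iteration does not stop, the new pivot is unique. If $\lambda$ is the slope of its linear piece, then every other instrument satisfies*

$$
m_i(a_i+1)<\lambda<m_i(a_i). \tag{4}
$$

**Proof.** The functions $\nu_i$ are exact at the old allocation, so the old return is at most the value of $\Phi$ at the old $a_j$. They are minorants, so the new return is at least $\Phi(s)$.

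Put $r=A-s$. Step 2 and the definition of $x(r)$ give

$$
m_j(s+1)\le v_r,\qquad m_j(s)\ge v_{r+1},\qquad
n_i(a_i+1)\le v_{r+1}\le v_r\le n_i(a_i)\quad(i\ne j). \tag{5}
$$

If the algorithm stops, then (3) applies to every $i\ne j$, and (5) gives (2).

Otherwise, the first $r$ entries contain part, but not all, of some linear piece. The entries of a piece are consecutive, so this piece is unique and $v_r=v_{r+1}=\lambda$. Now (3) and (5) give (4) with weak inequalities. They are strict because $\lambda$ is a marginal of the new pivot and all marginals are distinct. $\square$

An instrument satisfying (4) cannot have $0<a_i<k_i$. It is therefore off or on, and the next iteration is well defined. Moreover,

$$
e_i<\lambda\ \text{ if it is off},\qquad h_i>\lambda\ \text{ if it is on}. \tag{6}
$$

### 4.3. The number of iterations

Consider the iterations that do not stop. Let $j_t$ be the pivot chosen at the end of iteration $t$, and let $\lambda_t$ be the price in (4). Call $j_t$ *entering* if it was off before iteration $t$, so that $\lambda_t=e_{j_t}$. Call it *leaving* if it was on, so that $\lambda_t=h_{j_t}$.

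**Proposition 2.** *The following statements hold whenever the pivots and prices mentioned exist.*

*(i) If $j_t$ is entering, then it is on after iteration $t+1$, the pivot $j_{t+1}$ is leaving, and $\lambda_{t+1}<h_{j_t}$.*

*(ii) If $j_t$ is leaving, then it is off after iteration $t+1$, the pivot $j_{t+1}$ is entering, and $\lambda_{t+1}>e_{j_t}$.*

*(iii) $\lambda_{t+2}\ne\lambda_t$.*

*(iv) If $j_t$ is entering and $\lambda_{t+2}>\lambda_t$, then $\lambda_{t+3}<\lambda_{t+1}$.*

*(v) If $j_t$ is leaving and $\lambda_{t+2}<\lambda_t$, then $\lambda_{t+3}>\lambda_{t+1}$.*

**Proof.** Consider the start of iteration $t+1$, and put $j=j_t$ and $r_0=A-a_j$. By (4), the entries of the new list that exceed $\lambda_t$ are exactly the units held by the non-pivots. Thus $x(r_0)$ is their current allocation, and $v_{r_0}>\lambda_t>v_{r_0+1}$. Also,

$$
\Phi(s)-\Phi(s-1)=m_j(s)-v_{A-s+1}.
$$

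(i) For $1\le s\le a_j$ we have $m_j(s)\ge e_j=\lambda_t$, so $\Phi$ is strictly increasing up to $a_j$. Step 2 therefore returns $s\ge a_j>0$, and no other investment increases. Instruments that are off stay at zero, so the next pivot is leaving. Instrument $j$ satisfies (4) at price $\lambda_{t+1}$ with a positive investment. Hence it is on, and (6) gives $\lambda_{t+1}<h_j$.

(ii) Here $m_j(s)\le h_j=\lambda_t$ for all $s\ge1$, so $\Phi$ is strictly decreasing from $a_j$ onward. Step 2 returns $s\le a_j<k_j$, and no other investment decreases. Instruments that are on stay outside the interior of their linear pieces, so the next pivot is entering. Instrument $j$ satisfies (4) with an investment below $k_j$. Hence it is off, and $\lambda_{t+1}>e_j$.

(iii) Let $i=j_{t+2}$. By (i) and (ii), $i$ and $j_t$ are pivots of the same type. If both are entering, then after iteration $t+1$ instrument $i$ is off and $j_t$ is on. If both are leaving, the reverse holds. So $i\ne j_t$, and their marginals differ.

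(iv) We have $e_i=\lambda_{t+2}>\lambda_t$. By (6), instrument $i$ was on after iteration $t$. In iteration $t+1$ its minorant therefore had first marginal $h_i$, yet it received nothing. By (5), $h_i\le\lambda_{t+1}$. Part (i), applied at $t+2$, gives $\lambda_{t+3}<h_i$.

(v) We have $h_i=\lambda_{t+2}<\lambda_t$, so $i$ was off after iteration $t$. In iteration $t+1$ its minorant had first marginal $e_i$, and it received a positive amount. By (5), $e_i\ge\lambda_{t+1}$. Part (ii), applied at $t+2$, gives $\lambda_{t+3}>e_i$. $\square$

**Proof of Theorem 1.** Entering and leaving pivots alternate. Consider the sequence of prices of the entering pivots. By (iii), consecutive terms differ. By (iv) and (v), once this sequence rises it continues to rise. It therefore consists of a strictly decreasing part followed by a strictly increasing part.

Its terms lie in $\{e_1,\dots,e_N\}$, so there are at most $2N-1$ of them. The algorithm thus stops within $4N$ iterations, each of cost $O(N\log^2A)$. Proposition 1 gives correctness. $\square$

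**Corollary 1.** *Consider a normalized instance with one budget $b$ and known inflection points, and let $A\ge\max\{2,1/\varepsilon\}$ be an integer. From any feasible allocation in multiples of $b/A$, we can compute an $\varepsilon$-KKT point with at least the same return using $O(N^2\log^2A)$ queries and operations.*

**Proof.** Apply Theorem 1 with unit $b/A\le\varepsilon$. The average slope over one unit is within $\varepsilon/2$ of the derivative at either end. Hence (2) gives $\mu_i'(a_i)\le\mu_j'(a_j)+\varepsilon$ whenever $i\ne j$ and $a_j>0$. The budget is exhausted, so (1) holds with $\lambda=\max_i\mu_i'(a_i)$. $\square$

Starting from zero, this takes $O(N^2\log^2(1/\varepsilon))$ queries. Applying Theorem 1 to the output of an FPTAS gives an integer allocation that is both nearly globally optimal and locally optimal.

## 5. KPS with two budgets

**Theorem 2.** *There is an absolute constant $\alpha>0$ with the following property. For all sufficiently small $\varepsilon$, every randomized algorithm that makes at most $\varepsilon^{-\alpha}$ queries fails with probability at least $3/4$ on some instance of each task below.*

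*(a) Find an $\varepsilon$-KKT point of a normalized instance with two budgets, two convex returns and three concave returns. The constraints may depend on $\varepsilon$.*

*(b) Find an $\varepsilon$-KKT point with at least the return of $(0,0,\frac12,\frac12)$ in a normalized instance with two convex returns, two concave returns, and the constraints*

$$
a_1+a_3+a_4\le1,\qquad a_1+a_2+2a_4\le1 .
$$

We first hide a long track in a rectangle. We then build functions on the rectangle whose stationary points reveal the end of the track, and write them as sums of *ridge functions*, that is, functions of one linear form each. Finally, each ridge function becomes a small perturbation of one return. The curvatures of the convex and concave returns cancel on a plane, so the perturbations determine the KKT points.

Throughout, $q$ is a sufficiently large integer, $O(\cdot)$ hides absolute constants, and

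$$
D=48q,\qquad T=2qD^2,\qquad \gamma=\frac1{100T},\qquad \delta=\frac\gamma4,\qquad \rho=T^{-3},\qquad \eta=T^{-10}.
$$

### 5.1. A hidden sequence

Let $r_1,r_2,\dots$ be independent and uniform on $\{0,\dots,D-1\}$. Define bits $\chi_j$ for all integers $j$ as follows. Put $\chi_j=0$ for $j<0$. For $k\ge1$, among the bits with $(k-1)D\le j<kD$, the first $r_k$ equal 1 and the rest equal 0. Set

$$
\tau_0=0,\qquad \tau_{j+1}=\tau_j+D+2+\chi_j,\qquad Z_j=[\tau_j-4,\ \tau_j+1].
$$

A *probe* at a real number $x$ returns $(j,\tau_{j-1},\tau_j)$ if $x\in Z_j$. It returns nothing if $x$ lies in none of these intervals.

**Proposition 3.** *A randomized algorithm that makes at most $q$ adaptive probes hits some $Z_j$ with $j>qD$ with probability at most $1/4$.*

**Proof.** Fix the algorithm's own random choices. Consider a modified run in which the $k$th probe returns nothing if it lies in some $Z_j$ with $j>kD$. Call such a probe *early*. The numbers $\tau_j$ with $j\le kD$ depend only on $r_1,\dots,r_k$. Hence the position of the $k$th probe in this run depends only on $r_1,\dots,r_{k-1}$.

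Condition on every variable except $r_k$. The intervals $Z_j$ with $j>kD$ then form a fixed family translated by $r_k$. They have length 5 and spacing at least $D+2$, so at most 12 of the $D$ values of $r_k$ make the $k$th probe early.

Some probe is therefore early with probability at most $12q/D=1/4$. If none is early, the modified run equals the true run and hits no $Z_j$ with $j>qD$. $\square$

### 5.2. Two functions on a rectangle

Let $\psi(x)=(1-x^2)^2$ for $|x|\le1$, and let $\psi(x)=0$ otherwise. We use these elementary facts:

- $|\psi'|\le2$, and $\psi'$ is Lipschitz;
- $\psi>3/4$ on $[-\frac13,\frac13]$;
- $|\psi'|\ge1/2$ wherever $1/4\le\psi\le3/4$.

Call $[\tau_j,\tau_j+D]$ a *crossing* and $(\tau_j+D,\tau_{j+1})$ a *gap*. Define

$$
\Psi(u)=\sum_j\psi\Bigl(\frac{u-\tau_j}\rho\Bigr),\qquad
H(y)=\gamma\sum_j\bigl[\psi(y-\tau_j-D)-\psi(y-\tau_j)\bigr].
$$

Let $C(y)=1-\Psi(y-D)-\Psi(y)$ in the gaps and $C(y)=0$ in the crossings. Both $C$ and $C'$ vanish at the ends of each gap, so $C'$ is Lipschitz. On $\Omega=[0,T]\times[0,D]$, put

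$$
R(y,z)=\Psi(y-z)+C(y).
$$

The set where $R=1$ is the track. In each crossing it runs diagonally from $z=0$ to $z=D$. In the following gap it returns to $z=0$ across a plateau. Our two functions are

$$
F_a(y,z)=y\,\bigl(2R(y,z)-1\bigr)+zH(y),\qquad F_b(y,z)=R(y,z)+\gamma(2y-z).
$$

A point of $\Omega$ is *$\delta$-stationary* for $F$ if each partial derivative is at most $\delta$ unless its coordinate is at the upper bound, and at least $-\delta$ unless its coordinate is zero.

**Proposition 4.** *Suppose that $(y,z)$ is $\delta$-stationary for $F_a$, or that it is $\delta$-stationary for $F_b$ with $F_b(y,z)\ge1/2$. Then $y=T$ and $R(T,z)>0$.*

**Proof.** Write $\Psi'$ for $\Psi'(y-z)$ and $C'$ for $C'(y)$. There are four regions for $y$.

1. *A crossing $[\tau_j,\tau_j+D]$.* Only the bump at $\tau_j$ contributes to $\Psi(y-z)$, and $C=C'=0$. We have $\Psi'\le0$ at $z=0$ and $\Psi'\ge0$ at $z=D$.
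2. *The first $\rho$ units of a gap.* Here $\Psi'\le0$, $C'\ge0$ and $H\ge\gamma/2$. At $z=D$ we have $R=1$ and $\Psi'+C'=0$.
3. *The last $\rho$ units of a gap.* Here $\Psi'\ge0$ and $H\le-\gamma/2$. At $z=0$ we have $R=1$ and $\Psi'+C'=0$.
4. *The rest of a gap.* Here $R=1$ and $\Psi'=C'=0$.

Consider $F_a$ first. Its partial derivatives are

$$
\partial_zF_a=-2y\Psi'+H,\qquad \partial_yF_a=2R-1+2y(\Psi'+C')+zH',
$$

where $|H|\le\gamma$ and $|zH'|\le2\gamma D\le1/50$.

Stationarity in $z$ forces $z=D$ in region 2 and $z=0$ in region 3. In regions 2–4 we therefore have $R=1$ and $\partial_yF_a\ge49/50$, which forces $y=T$.

In region 1 we claim that $|2y\Psi'|\le2\gamma$. If $2y\Psi'>2\gamma$, stationarity forces $z=0$, where $\Psi'\le0$. If $2y\Psi'<-2\gamma$, it forces $z=D$, where $\Psi'\ge0$. Both cases are impossible. Consequently,

$$
|\partial_yF_a-(2R-1)|<1/10. \tag{7}
$$

Suppose that $y<\rho/3$, so that $j=0$ and $H(y)\le-\gamma/2$. If $z>y$, then $\Psi'\ge0$ and $\partial_zF_a<-\delta$, although $z>0$. If $z\le y$, then $R>3/4$ and $\partial_yF_a>\delta$, although $y<T$. Both cases contradict stationarity.

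Hence $y\ge\rho/3$, and the claim gives $\rho|\Psi'|\le3\gamma<1/2$. Thus $R\notin[1/4,3/4]$. Since $y>0$, stationarity and (7) exclude $R<1/4$. So $R>3/4$, and (7) forces $y=T$.

For $F_b$, the partial derivatives are

$$
\partial_zF_b=-\Psi'-\gamma,\qquad \partial_yF_b=\Psi'+C'+2\gamma .
$$

In region 3, stationarity forces $z=0$, so $\Psi'+C'=0$. In the other regions $C'\ge0$. There, either $z=D$ and $\Psi'+C'\ge0$, or $z<D$ and stationarity gives $\Psi'\ge-\gamma-\delta$.

In every case $\partial_yF_b\ge\gamma-\delta>\delta$, so $y=T$. Finally, $R\ge F_b-2\gamma T>0$. $\square$

### 5.3. Representation by ridge functions

The function $F_b$ is already a sum of ridge functions. We replace the two non-ridge products in $F_a$ by difference quotients of antiderivatives. These antiderivatives must vanish outside the intervals $Z_j$, since otherwise their values would reveal the track. Define $G$ and $E$ by

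$$
G'(u)=\Psi(u)-\rho\sum_j\psi(u-\tau_j),\qquad E'=H,\qquad G(D/2)=E(D/2)=0 .
$$

Both derivatives vanish outside $\bigcup_jZ_j$ and integrate to zero over each $Z_j$. Hence $G$ and $E$ also vanish outside $\bigcup_jZ_j$. Put

$$
\widehat F_a(y,z)=y\bigl(2C(y)-1\bigr)+\frac2\eta\bigl[G(y-z+\eta y)-G(y-z)\bigr]+\frac1\eta\bigl[E(y+\eta z)-E(y)\bigr].
$$

The last two terms equal

$$
2y\int_0^1G'(y-z+\sigma\eta y)\,d\sigma\qquad\text{and}\qquad z\int_0^1H(y+\sigma\eta z)\,d\sigma .
$$

Replacing $\Psi$ by $G'$ in $F_a$ changes the gradient by $O(T\rho)$. The shifts inside the integrals are at most $\eta T$, and $G''$ and $H'$ have Lipschitz constants $O(\rho^{-2})$. Therefore, on $\Omega$,

$$
\|\nabla\widehat F_a-\nabla F_a\|=O(T\rho+T^2\eta\rho^{-2})=O(T^{-2}). \tag{8}
$$

Let $F$ denote $\widehat F_a$ in case (a) and $F_b$ in case (b). Then $F(p)=\sum_i\varphi_i(c_i\cdot p)$ with the following data, which also include weights $\kappa_i$ for $i\ge3$.

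| Case | $i$ | $c_i$ | $\varphi_i(s)$ | $\kappa_i$ |
|---|---|---|---|---|
| (a) | 1 | $(1,0)$ | $s(2C(s)-1)-E(s)/\eta$ | |
| | 2 | $(0,1)$ | $0$ | |
| | 3 | $(1,-1)$ | $-2G(s)/\eta$ | $\eta$ |
| | 4 | $(1+\eta,-1)$ | $2G(s)/\eta$ | $\eta$ |
| | 5 | $(1,\eta)$ | $E(s)/\eta$ | $2+\eta$ |
| (b) | 1 | $(1,0)$ | $C(s)+2\gamma s$ | |
| | 2 | $(0,1)$ | $-\gamma s$ | |
| | 3 | $(1,-1)$ | $\Psi(s)$ | $1$ |
| | 4 | $(1,1)$ | $0$ | $1$ |

The weights are chosen so that the off-diagonal terms cancel:

$$
\sum_{i\ge3}\kappa_i\,c_ic_i^{\mathsf T}=\operatorname{diag}(d_1,d_2). \tag{9}
$$

Put $U_1=T$ and $U_2=D$. For $k=1,2$, we keep $\varphi_k$ on $[0,U_k]$ and continue it along its tangent beyond $U_k$. This does not change $F$ on $\Omega$.

Let $\Lambda=T^{14}$. Every $\varphi_i'$ is bounded in absolute value by $\Lambda$ and is $\Lambda$-Lipschitz. The numbers $\kappa_i$ and $d_k$ lie between $1/\Lambda$ and an absolute constant.

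### 5.4. The allocation problem

Put

$$
\theta=\Lambda^{-5},\qquad \varepsilon_0=\Lambda^{-7},\qquad S=\Lambda^3 .
$$

Give instrument $i$ the consumption vector $w_i=(c_{i1},\,c_{i1}+c_{i2})$. These vectors are non-negative, and each has an entry of at least 1. In particular, $w_3=(1,0)$ and $w_2=(0,1)$. Define the starting allocation and the budgets by

$$
a^0_1=a^0_2=0,\qquad a^0_i=\kappa_iS\quad(i\ge3),\qquad b=\sum_ia_i^0w_i .
$$

In the rest of this section, $k$ ranges over $\{1,2\}$. For an allocation $a$, write

$$
s_k=\min\{a_k/d_k,\,U_k\},\qquad s_i=S-a_i/\kappa_i\quad(i\ge3).
$$

With $\pi_i=\Lambda^5(w_{i1}+w_{i2})$, the returns are

$$
\mu_k(a_k)=\pi_ka_k+\int_0^{a_k}\min\{t/d_k,U_k\}\,dt+\theta\varphi_k(a_k/d_k),
$$

$$
\mu_i(a_i)=\pi_ia_i-\tfrac12\kappa_is_i^2+\theta\varphi_i(s_i)\qquad(i\ge3).
$$

A constant depending only on $q$ may be added to make them non-negative. Their derivatives are

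$$
\mu_k'=\pi_k+s_k+\frac\theta{d_k}\varphi_k'(s_k),\qquad
\mu_i'=\pi_i+s_i-\frac\theta{\kappa_i}\varphi_i'(s_i)\quad(i\ge3). \tag{10}
$$

Since $\theta\Lambda^2<1$, each expression increases with its variable $s$. Thus $\mu_1$ and $\mu_2$ are convex, and the other returns are concave.

Every feasible investment is at most $B=\max\{b_1,b_2\}=O(\Lambda^3)$. On $[0,B]$ we have $|s_i|=O(\Lambda^4)$. Hence $1\le\mu_i'\le O(\Lambda^5)$ there, and $\mu_i'$ has Lipschitz constant $O(\Lambda)$.

**Proposition 5.** *If $a$ is an $\varepsilon_0$-KKT point of this instance, then $p=(s_1,s_2)$ is $(1/\Lambda)$-stationary for $F$. If $a$ also has at least the return of $a^0$, then $F(p)\ge F(0,0)-1/\Lambda$.*

**Proof.** Condition (1) for instruments 2 and 3 makes both prices positive, so both budgets are exhausted. The linear map $c_i\mapsto w_i$ is invertible, and therefore

$$
(a_1,a_2)=\sum_{i\ge3}\kappa_is_ic_i. \tag{11}
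$$

Put $x=(\lambda_1+\lambda_2-2\Lambda^5,\ \lambda_2-\Lambda^5)$, so that $\lambda\cdot w_i=\pi_i+c_i\cdot x$. By (1) and (10), we have $c_i\cdot x\ge s_i-1$ for every $i$, and $c_i\cdot x\le s_i+1$ if $a_i>0$.

*Every concave instrument is funded.* For $i\ge3$ we have $s_i(c_i\cdot x)\ge s_i^2-|s_i|$. This includes the case $a_i=0$, where $s_i=S>0$. Also, $a_kx_k\le(T+1)a_k$. Taking the inner product of (11) with $x$ gives

$$
\sum_{i\ge3}\kappa_i(s_i^2-|s_i|)\le(T+1)(a_1+a_2).
$$

Let $s^*=\max_{i\ge3}|s_i|$. By (11), $a_1+a_2=O(s^*)$, so $(s^*)^2/\Lambda=O(\Lambda s^*)$. Hence $s^*=O(\Lambda^2)<S$, and $a_i>0$ for all $i\ge3$.

*Stationarity.* Conditions (1) and (10) now give

$$
\kappa_is_i=\kappa_i\,c_i\cdot x+\theta\varphi_i'(s_i)+O(\varepsilon_0)\qquad(i\ge3). \tag{12}
$$

Define

$$
g=\sum_{i\ge1}\varphi_i'(s_i)\,c_i,\qquad
\omega_k=\lambda\cdot w_k-\mu_k'(a_k)=x_k-s_k-\frac\theta{d_k}\varphi_k'(s_k).
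$$

Substituting (12) into (11) and using (9), we obtain

$$
\theta g_k=(a_k-d_ks_k)-d_k\omega_k+O(\varepsilon_0). \tag{13}
$$

The term $a_k-d_ks_k$ is non-negative, and it vanishes unless $s_k=U_k$. By (1), $\omega_k\ge-\varepsilon_0$, and $\omega_k\le\varepsilon_0$ unless $s_k=0$. Since $\varepsilon_0/\theta=\Lambda^{-2}$, it follows that

$$
g_k\le O(\Lambda^{-2})\ \text{ if } s_k<U_k,\qquad g_k\ge-O(\Lambda^{-2})\ \text{ if } s_k>0. \tag{14}
$$

At least one of the two main terms on the right of (13) is $O(\varepsilon_0)$. As $g_k=O(\Lambda)$, both are $O(\theta\Lambda)$. Hence $a_k/d_k$ and $x_k$ are within $O(\theta\Lambda^2)$ of $s_k$. By (12),

$$
|s_i-c_i\cdot p|=O(\theta\Lambda^2)\qquad(i\ge3). \tag{15}
$$

Thus $\|g-\nabla F(p)\|=O(\theta\Lambda^3)=O(\Lambda^{-2})$, and (14) proves the first claim.

*The return.* The linear terms $\sum_i\pi_ia_i$ agree at $a$ and $a^0$, since both allocations exhaust the budgets. The remaining terms that do not contain $\theta$ sum to zero at $a^0$. At $a$, by (9) and (11), they sum to at most

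$$
\sum_k\frac{a_k^2}{2d_k}-\frac12\sum_{i\ge3}\kappa_is_i^2
=-\frac12\sum_{i\ge3}\kappa_i\Bigl(s_i-c_i\cdot\Bigl(\frac{a_1}{d_1},\frac{a_2}{d_2}\Bigr)\Bigr)^2\le0 .
$$

If $a$ is at least as good as $a^0$, we conclude that

$$
\sum_k\varphi_k(a_k/d_k)+\sum_{i\ge3}\varphi_i(s_i)\ge F(0,0).
$$

By (15) and the bound on $a_k/d_k-s_k$, the left side is $F(p)+O(\Lambda^{-2})$. $\square$

**Proof of Theorem 2.** Replace $b$ by $b/B$ and $\mu_i(a)$ by $\mu_i(Ba)/(B\Lambda^6)$. The resulting instance is normalized. The tolerance $\varepsilon_0$ becomes $\Lambda^{-13}=T^{-182}$. In case (b) we had $b=(2S,2S)$, so the constraints and the starting allocation become those stated in the theorem.

Given a small $\varepsilon$, choose the largest $q$ with $T^{-182}\ge\varepsilon$. Since $T=\Theta(q^3)$, we have $q=\Theta(\varepsilon^{-1/546})$.

Only the functions $\varphi_i$ depend on the hidden sequence. In particular, the constraints and inflection points do not. The functions $\Psi$, $C$, $G$ and $E$ vanish outside $\bigcup_jZ_j$, and on $Z_j$ they are determined by $\tau_{j-1}$ and $\tau_j$. A query to instrument $i$ can therefore be answered with one probe, at the corresponding value $s_i$.

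Suppose that an algorithm makes at most $q-2$ queries. Compute $s_2$ from its output, and make two further probes, at $T$ and $T-s_2$.

If the output is correct, then Proposition 5 shows that $p$ satisfies the hypothesis of Proposition 4. In case (a) this uses (8), and in case (b) it uses $F_b(0,0)=1$. Hence $R(T,s_2)>0$, so one of the two further probes lies in some $Z_j$. We must have $j>qD$, because

$$
\tau_{qD}+1\le qD(D+3)+1<T-D .
$$

By Proposition 3, the output is correct with probability at most $1/4$ over the hidden sequence and the algorithm's choices. The same bound therefore holds for some fixed instance. Taking $\alpha=1/600$ completes the proof. $\square$

## 6. Concluding remarks

With one budget, the price is a single number, and it oscillates in a restricted pattern during Algorithm 1. This limits the algorithm to $4N$ iterations for any S-curves. With two budgets, increasing and decreasing returns can cancel on a plane, which leaves room for a long hidden path. For normalized instances with a bounded number of instruments, projected gradient ascent finds an $\varepsilon$-KKT point with $O(\varepsilon^{-2})$ queries and no loss of return. The query complexity of both tasks in Theorem 2 is therefore $\varepsilon^{-\Theta(1)}$.

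Several questions remain. We have not tried to optimize $\alpha$, and we do not know the correct exponent. Part (a) of Theorem 2 uses nearly parallel consumption vectors, and we do not know whether it holds for a fixed constraint matrix. The hard returns are built for the purpose, so the lower bound does not cover parametric families such as logistic curves. Finally, Theorem 1 gives an exact local maximum of the interpolated problem on any chosen grid. For the underlying differentiable returns, we guarantee only the approximate KKT conditions and no loss of return.
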